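\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}

\title{Competing with stationary strategies by regret matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Vovk's theorem that a single prediction algorithm can match the long-run average loss of every continuous stationary strategy. One algorithm covers all four versions of the theorem: deterministic and randomized, compact and non-compact. It forms only finite mixtures, has no learning rate, and is never restarted. Non-compactness is handled by using a prediction only after it has once done as well as a fixed default prediction. The proof also shows that the signal and observation spaces need not be locally compact.
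\end{abstract}

\section{Introduction}

Our subject is the prediction of individual sequences, in which nothing stochastic is assumed about the data and an algorithm is judged against a class of competitors; the standard reference is \cite{CL}. Vovk \cite{V} showed that the class may consist of all continuous stationary strategies. We reprove this using the regret matching of Hart and Mas-Colell \cite{HMC}, whose analysis goes back to Blackwell \cite{B}.

The proof in \cite{V} has three layers. The Weak Aggregating Algorithm \cite{KV} is first analysed for infinite mixtures and run on a dense sequence in a function space. The argument is then transferred to a compact metrizable space of probability measures. Finally, compactness is removed by restarts, which are governed by a topological game on a paracompact space, and by two lemmas that deform a competitor into one with values in a compact set. Vovk has two other proofs of closely related results. The one in \cite{Vmarkov} runs the same algorithm on step functions, for bounded losses. The one in \cite{Vdf} uses defensive forecasting and Ky Fan's minimax theorem. We know of no later simplification.

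A shorter analysis of the expert algorithm would help only with the first layer. Two other changes remove the rest.
\begin{itemize}
\item Each of our experts recommends one constant prediction, on rounds whose history is close to one previously observed history. So we never approximate in a space of functions or measures, and we need not know where the data will lie.
\item A prediction may be used only after it has once done as well as a default prediction. Those that pass this test lie in a compact set. Those that never pass it are always worse than the default and can be ignored. Since regret matching needs no advance bound on the losses, there is nothing to guess and no reason to restart.
\end{itemize}
What remains is one quadratic inequality and uniform continuity. The randomized case adds Fatou's lemma and the strong law of large numbers.

Most of the ingredients are known. Experts that are active on only some rounds are studied in \cite{FSSW,L,BM}, and Lemma~\ref{lem:regret} is the usual regret matching calculation for them (cf.\ \cite{L,M}). Balls centred at observed points were used by Hazan and Megiddo \cite{HM}. Kuzborskij and Cesa-Bianchi \cite{KC} combine such balls, at several scales, with sleeping experts; theirs is the closest algorithm to ours. Comparing remote predictions with a fixed one is an idea from \cite{V}, Lemma~5. We have not seen it used as an on-line admission test before.

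Section~\ref{sec:results} states the results, and Sections~\ref{sec:det} and~\ref{sec:rand} prove them. Section~\ref{sec:cont} shows that the algorithm can be made continuous, and Section~\ref{sec:concl} contains closing comments.

\section{Main results}\label{sec:results}

The definitions are those of \cite{V}. Signals, observations, and predictions belong to non-empty metric spaces $\X$, $\Y$, and $\Gamma$, and $\lambda:\Gamma\times\Y\to\mathbb{R}$ is a continuous loss function.

\medskip\noindent\textsc{Prediction protocol}
\begin{tabbing}
\qquad\=\qquad\=\kill
\> Reality reveals the past, $(x_n,y_n)\in\X\times\Y$ for $n\le0$.\\
\> On each round $n=1,2,\ldots$:\\
\>\> Reality reveals the signal $x_n\in\X$;\\
\>\> Predictor chooses $\gamma_n\in\Gamma$;\\
\>\> Reality reveals $y_n\in\Y$, and Predictor loses $\lambda(\gamma_n,y_n)$.
\end{tabbing}

The \emph{history} $\sigma_n:=(\ldots,x_{n-1},y_{n-1},x_n)$ lies in $\Sigma:=(\X\times\Y)^\infty\times\X$. We fix a metric $\rho$ inducing the product topology on $\Sigma$. A \emph{prediction strategy}, or \emph{algorithm}, gives $\gamma_n$ as a function of $(\sigma_n,n)$. A \emph{stationary} strategy is a function $D:\Sigma\to\Gamma$ of the history alone.

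Reality's sequence is \emph{precompact} if $\{x_n:n\in\mathbb{Z}\}$ and $\{y_n:n\in\mathbb{Z}\}$ have compact closures. The loss function is \emph{large at infinity} if for every $y\in\Y$ and $M\in\mathbb{R}$ there are a neighbourhood $O$ of $y$ and a compact $C\subseteq\Gamma$ with $\lambda>M$ on $(\Gamma\setminus C)\times O$.

\subsection*{Deterministic case}

An algorithm is \emph{CS universal} if
\begin{equation}\label{eq:det}
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N
\bigl(\lambda(\gamma_n,y_n)-\lambda(D(\sigma_n),y_n)\bigr)\le0
\end{equation}
for all precompact sequences and all continuous $D:\Sigma\to\Gamma$.

\begin{theorem}\label{thm:det}
If $\Gamma$ is a convex subset of a normed space and $\lambda$ is large at infinity and convex in its first argument, then some prediction algorithm is CS universal.
\end{theorem}

\subsection*{Randomized case}

Let $\PPP(\Gamma)$ be the set of Borel probability measures on $\Gamma$, with the weakest topology making $P\mapsto\int f\,\dd P$ continuous for every bounded continuous $f$. A \emph{randomized} algorithm outputs $\gamma_n\in\PPP(\Gamma)$. It is \emph{CS universal} if
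\begin{equation}\label{eq:rand}
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N
\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr)\le0\quad\text{a.s.}
\end{equation}
for all precompact sequences and all continuous $D:\Sigma\to\PPP(\Gamma)$. Here the draws $g_n\sim\gamma_n$ and $d_n\sim D(\sigma_n)$, $n\ge1$, are all independent.

\begin{theorem}\label{thm:rand}
If $\lambda$ is large at infinity, then some randomized prediction algorithm is CS universal.
\end{theorem}

\begin{remark}
Theorems 3 and 4 of \cite{V} are these statements for locally compact $\X$ and $\Y$, the normed space being a Banach space. Theorems 1 and 2 of \cite{V} are the cases where $\X$, $\Y$, and $\Gamma$ are compact. In those cases every sequence is precompact, and every loss function is large at infinity (take $C=\Gamma$).
\end{remark}

\section{Proof of Theorem \ref{thm:det}}\label{sec:det}

For every compact $B\subseteq\Y$ and every $M$ there is a compact $C\subseteq\Gamma$ such that
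\begin{equation}\label{eq:large}
\lambda>M\quad\text{on }(\Gamma\setminus C)\times B.
\end{equation}
To see this, cover $B$ by finitely many of the neighbourhoods $O$ and take the union of their sets $C$, as in \cite{V}, Lemma~4. The compact sets obtained for a one-point $B$ and $M=1,2,\ldots$ cover $\Gamma$, so $\Gamma$ has a dense sequence $a_1,a_2,\ldots$ (repetitions are allowed). The default prediction will be $a_1$.

\subsection*{The algorithm}

The indices $i,j,k,m,n$ now range over the positive integers, and $t^+:=\max(t,0)$. On round $n$ we define two families of indicators, with values 0 or 1.
\begin{itemize}
\item $u_n(k)=1$ when $\lambda(a_k,y_i)\le\lambda(a_1,y_i)$ for some $i<n$. We then say that $a_k$ has been \emph{admitted}.
\item $v_n(m,j)=1$ when $j$ is the least index with $\rho(\sigma_j,\sigma_n)<1/m$. This index exists and is at most $n$.
\end{itemize}
An \emph{expert} is a triple $e=(m,j,k)$. It recommends $a_e:=a_k$, and its \emph{activity} is
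\[
s_n(e):=
\begin{cases}
v_n(m,j)\,u_n(k)&\text{if }m,k\le n^{1/3},\\
0&\text{otherwise.}
\end{cases}
\]
Thus $\sum_e s_n(e)\le n^{2/3}$, and all sums over $e$ below have finitely many non-zero terms.

Start with the regrets $R_0(e):=0$. On round $n$ form the weights and the probability measure
\begin{equation}\label{eq:P}
w_n(e):=s_n(e)R_{n-1}(e)^+,
\qquad
P_n:=\frac{\delta_{a_1}+\sum_e w_n(e)\,\delta_{a_e}}{1+\sum_e w_n(e)},
\end{equation}
where $\delta_a$ is the unit mass at $a$. After seeing $y_n$, put $l_n:=\int\lambda(g,y_n)\,P_n(\dd g)$ and
\[
r_n(e):=s_n(e)\bigl(l_n-\lambda(a_e,y_n)\bigr),
\qquad
R_n(e):=R_{n-1}(e)+r_n(e).
\]
Since $\sigma_n$ contains all earlier histories and observations, $P_n$ is a function of $(\sigma_n,n)$. The deterministic algorithm outputs the mean of $P_n$, and the randomized algorithm outputs $P_n$ itself.

\subsection*{Regret bounds}

This subsection does not use convexity. Fix a precompact sequence, and let $A$ and $B$ be the closures of its sets of signals and observations. All $\sigma_n$ lie in the compact set $K:=(A\times B)^\infty\times A$.

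Take $C$ from \eqref{eq:large} with $M:=1+\max_{y\in B}\lambda(a_1,y)$. Then $C$ contains $a_1$ and every $a_k$ with $u_n(k)>0$ for some $n$, because each of them has loss at most $M$ at some point of $B$. With $L:=\max_{C\times B}|\lambda|$ we therefore have
\[
|l_n|\le L,\qquad |r_n(e)|\le2Ls_n(e).
\]
The sets $K$ and $C$ and the number $L$ appear only in the analysis.

\begin{lemma}\label{lem:regret}
For all $e$ and $N$, $R_N(e)\le(2L+1)N^{5/6}$.
\end{lemma}

\begin{proof}
By \eqref{eq:P},
\[
\sum_e R_{n-1}(e)^+r_n(e)
=\sum_e w_n(e)\bigl(l_n-\lambda(a_e,y_n)\bigr)
=\lambda(a_1,y_n)-l_n\le2L.
\]
Let $\Phi_n:=\sum_e(R_n(e)^+)^2$. Since $(R+r)^+\le|R^++r|$ for all real $R$ and $r$,
\[
\Phi_n\le\sum_e\bigl(R_{n-1}(e)^++r_n(e)\bigr)^2
\le\Phi_{n-1}+4L+4L^2n^{2/3}.
\]
As $\Phi_0=0$, this gives $(R_N(e)^+)^2\le\Phi_N\le(2L+1)^2N^{5/3}$.
\end{proof}

We will charge competitors only the truncated loss $\lambda^*:=\min(\lambda,L)$, considered on $\Gamma\times B$. It agrees with $\lambda$ on $C\times B$. It is continuous, and by \eqref{eq:large} with $M=L$ it is constant outside a compact set. Hence it is bounded and uniformly continuous.

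\begin{lemma}\label{lem:const}
For all $m$, $j$, and $g\in\Gamma$,
\begin{equation}\label{eq:const}
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N
v_n(m,j)\bigl(l_n-\lambda^*(g,y_n)\bigr)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $g=a_k$ is eventually admitted. Then $g\in C$, and the $n$th summand equals $r_n(m,j,k)$ for all large $n$, so Lemma~\ref{lem:regret} gives \eqref{eq:const}. This covers $a_1$, which is admitted on round~2.

If $g=a_k$ is never admitted, then $\lambda^*(g,y_n)\ge\lambda^*(a_1,y_n)$ for all $n$, and \eqref{eq:const} follows from the case of $a_1$.

Finally, the $a_k$ are dense and $\lambda^*$ is uniformly continuous, so \eqref{eq:const} extends to all $g$.
\end{proof}

The last lemma passes from a competitor frozen at $\sigma_j$ to one that follows the current history.

\begin{lemma}\label{lem:glue}
Let $h:K\times B\to\mathbb{R}$ be continuous, and suppose that, for all $m$ and $j$,
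\begin{equation}\label{eq:local}
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N
v_n(m,j)\bigl(l_n-h(\sigma_j,y_n)\bigr)\le0.
\end{equation}
Then
\begin{equation}\label{eq:global}
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\bigl(l_n-h(\sigma_n,y_n)\bigr)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon>0$. By uniform continuity there is $m$ such that $|h(\sigma,y)-h(\sigma',y)|\le\epsilon$ whenever $\rho(\sigma,\sigma')<1/m$. The open balls of radius $1/(2m)$ around $\sigma_1,\sigma_2,\ldots$ cover the compact closure of $\{\sigma_1,\sigma_2,\ldots\}$, so the first $J$ of them do, for some $J$. Hence $\sum_{j\le J}v_n(m,j)=1$ for every $n$. Since $v_n(m,j)>0$ implies $\rho(\sigma_j,\sigma_n)<1/m$,
\[
l_n-h(\sigma_n,y_n)\le\epsilon+\sum_{j=1}^J v_n(m,j)\bigl(l_n-h(\sigma_j,y_n)\bigr).
\]
Averaging over $n\le N$ and using \eqref{eq:local}, we find that the left-hand side of \eqref{eq:global} is at most $\epsilon$.
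\end{proof}

\subsection*{The proof}

Let $\gamma_n$ be the mean of $P_n$. It is a finite convex combination of points of $\Gamma$, so $\gamma_n\in\Gamma$ and $\lambda(\gamma_n,y_n)\le l_n$. Given a continuous $D:\Sigma\to\Gamma$, put $h(\sigma,y):=\lambda^*(D(\sigma),y)$. Lemma~\ref{lem:const} with $g=D(\sigma_j)$ gives \eqref{eq:local}, so \eqref{eq:global} holds. As $\lambda^*\le\lambda$, this implies \eqref{eq:det}.\qed

\begin{remark}
For compact $\Gamma$ one can omit admission and truncation, taking $u_n\equiv1$ and $C=\Gamma$. The whole proof is then Lemma~\ref{lem:regret} followed by two uses of uniform continuity.
\end{remark}

\section{Proof of Theorem \ref{thm:rand}}\label{sec:rand}

Let $\gamma_n:=P_n$. Given a precompact sequence and a continuous $D:\Sigma\to\PPP(\Gamma)$, put
\[
h(\sigma,y):=\int\lambda^*(g,y)\,D(\sigma)(\dd g).
\]
This function is continuous on $K\times B$. Indeed,
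\[
|h(\sigma',y')-h(\sigma,y)|
\le\sup_{g}|\lambda^*(g,y')-\lambda^*(g,y)|+|h(\sigma',y)-h(\sigma,y)|.
\]
As $(\sigma',y')\to(\sigma,y)$, the first term tends to 0 because $\lambda^*$ is uniformly continuous. The second does because $D$ is continuous and $\lambda^*(\cdot,y)$ is bounded and continuous.

The averages in \eqref{eq:const} are continuous functions of $g$, bounded uniformly in $g$ and $N$. By Fatou's lemma, the upper limit of their integrals with respect to $D(\sigma_j)$ is at most the integral of their upper limit, and so at most 0. This is \eqref{eq:local}, and Lemma~\ref{lem:glue} gives \eqref{eq:global}.

The random variables $\xi_n:=\lambda(g_n,y_n)-\lambda^*(d_n,y_n)$ are independent and uniformly bounded, since $g_n\in C$. Their means are $\mathbb{E}\xi_n=l_n-h(\sigma_n,y_n)$. By the strong law of large numbers, $\frac1N\sum_{n\le N}(\xi_n-\mathbb{E}\xi_n)\to0$ almost surely. Together with \eqref{eq:global} and $\lambda^*\le\lambda$, this proves \eqref{eq:rand}.\qed

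\section{Stationarity and continuity}\label{sec:cont}

CS universality does not require the algorithm itself to be stationary or continuous. Ours depends on $n$, as do those of \cite{V}. Section~7 of \cite{V} notes that the algorithms there are continuous in the compact case and can be smoothed in general. To make ours continuous in both theorems, replace the indicators by
\begin{align*}
u_n(k)&:=\max_{i<n}\,\min\Bigl\{1,\bigl(1+\lambda(a_1,y_i)-\lambda(a_k,y_i)\bigr)^+\Bigr\},\\
v_n(m,j)&:=\min\Bigl\{\bigl(2-2m\rho(\sigma_j,\sigma_n)\bigr)^+,\;
1-\sum_{i<j}v_n(m,i)\Bigr\},\qquad j\le n,
\end{align*}
with $u_1(k):=0$ and with $v_n(m,j):=0$ for $j>n$. These numbers lie in $[0,1]$ and have all the properties that the proofs used:
\begin{itemize}
\item $u_n(k)=1$ once $a_k$ has been admitted. If $u_n(k)>0$, then $\lambda(a_k,y_i)<1+\lambda(a_1,y_i)$ for some $i$, so $a_k\in C$.
\item $v_n(m,j)>0$ only if $\rho(\sigma_j,\sigma_n)<1/m$. The partial sums over $j$ never exceed 1, and they reach 1 no later than the first $j$ with $\rho(\sigma_j,\sigma_n)<1/(2m)$.
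\end{itemize}
For fixed $n$, only the finitely many experts with $m,j,k\le n$ are involved, and the denominator in \eqref{eq:P} is at least 1. By induction over the rounds, $P_n$ is a mixture of $\delta_{a_1},\ldots,\delta_{a_n}$ with coefficients continuous in $\sigma_n$. Hence both $P_n$ and its mean are continuous in $\sigma_n$.

\section{Conclusion}\label{sec:concl}

The algorithm of \cite{V} has to find a compact set containing the data, and local compactness is what ensures that it eventually does. Here compact sets occur only in the analysis. The theorems therefore apply, for example, when $\X$ and $\Y$ are infinite-dimensional Banach spaces, $\Gamma$ is a finite-dimensional subspace of $\Y$, and $\lambda(\gamma,y)=\|y-\gamma\|$.

The results remain asymptotic, and the exponent in Lemma~\ref{lem:regret} was chosen only for convenience. It would be interesting to know whether the admission test can be combined with finer regret bounds, such as those of \cite{KC}, to give good rates for non-compact prediction spaces.

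\end{document}
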